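# Dropping Empty Strata without Bias: Two Sharp Budget Thresholds for Stratification after Sampling

Claude

*Autonomous unpublished manuscript*

Stratified estimators of Shapley-like values must deal with strata that receive no sample. The ASSS-A method of Pang et al. drops these strata and renormalizes the remaining weights. We show that this is biased for every sample size $m\ge2$ unless the weights are equal, and we ask whether other weights would make dropping exact.

Consider $m$ independent samples from finitely many strata, with positive sampling probabilities $q$, positive target weights $w$, and finite variances. The answer depends on one number, $m^*=\max_B \ln w(B)/\ln q(B)$, where $B$ ranges over nonempty proper sets of strata.

For $m<m^*$, no estimator that stays within the range of its observations is unbiased. For $m>m^*$, unique weights, up to scale, make dropping exactly unbiased. Our main result is a second threshold. If $m\ge(2+\varepsilon)m^*+1$, the variance of this estimator is at most $C_\varepsilon$ times that of importance sampling centered at the true mean, however many strata are empty. With $2$ in place of $2+\varepsilon$, no range-preserving unbiased estimator has such a guarantee. As $m/m^*$ grows, the estimator also obtains the variance reduction of stratification.

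The resulting Shapley-like values are exactly unbiased. The thresholds and variance bounds concern the per-player mean utilities from which these values are computed.

**Additional Key Words and Phrases:** Shapley-like value; Post-stratification; Self-normalized importance sampling

## 1 Introduction

The Shapley value and its relatives divide the utility of a coalition among its players. They are usually estimated by sampling coalitions, and grouping the samples by coalition size reduces the variance. With $n$ players, however, there are about $n^2$ player–size strata. Pang et al. [16] show that filling them with uniformly drawn sizes takes $\Omega(n^2\log n)$ samples.

Their method ASSS-A takes a weighted average of whichever strata were sampled. This is attractive because the output is a convex combination of observed utilities. It is exact on constant utilities and never leaves their range. However, heavy strata are dropped less often than light ones, so they receive too much weight.

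*Can the weights be chosen so that dropping empty strata is exactly unbiased, and at what cost in variance?*

**Example 1.1.** For the Shapley value with two players, the stratum weights are $w=(1/3,2/3)$. Draw three samples from $w$. Only stratum 1 is seen with probability $1/27$, and both strata are seen with probability $18/27$. ASSS-A gives stratum 1 the expected weight
$$\tfrac1{27}+\tfrac{18}{27}\cdot\tfrac13=\tfrac7{27}\ne\tfrac13 .$$
Running the same procedure with weights $(4,5)$ gives $\frac1{27}+\frac{18}{27}\cdot\frac49=\frac13$, as required.

We call such weights *calibrated*. They are defined only implicitly, and near the smallest feasible budget they can be extremely uneven. The main difficulty is therefore to control the variance. Table 1 summarizes the results.

**Table 1.** Budget regimes. $V_{\rm un}$ and $V_{\rm st}$ are the unstratified and stratified variance benchmarks of Section 5.2.

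| Samples $m\ge2$ | Result |
|---|---|
| $m<m^*$ | No range-preserving estimator is unbiased. |
| $m>m^*$ | Calibrated weights exist and are unique up to scale. |
| $m\le2m^*+1$ | On some instances, every range-preserving unbiased estimator has variance at least $(m/8)V_{\rm un}$. |
| $m\ge(2+\varepsilon)m^*+1$ | The calibrated estimator has variance at most $C_\varepsilon V_{\rm un}$. |
| $m/m^*\to\infty$ | Its variance is at most $(1+o(1))V_{\rm st}$ plus a superpolynomially small multiple of $V_{\rm un}$. |

Our contributions are as follows.

- We determine the **bias of ASSS-A**. It vanishes for only one Shapley-like value. For the Shapley value of an additive game, it is a constant-factor shrinkage at budgets of order $n\log n$.
- We give the **exact budget** at which calibration is possible. For the sampling law of ASSS-A, every $m\ge2$ suffices.
- We prove a **sharp variance threshold** at $2m^*$, with constants that do not depend on the number of strata, the weights, or the utilities.
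- We prove a **stratified variance bound** for large $m/m^*$. In a Gaussian model, its main term is within a factor $2$ of a lower bound for all unbiased estimators.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 analyzes ASSS-A. Section 5 presents the calibrated estimator and its guarantees. Section 6 gives guidelines, and Section 7 concludes. Proofs appear in the appendix.

## 2 Related Work

**Shapley-like values.** GELS [11] reuses each sampled utility for all members of the coalition. Stratified SVARM [10] is unbiased because a warm-up phase fills every stratum. OFA [12] normalizes within strata and is biased. Li, Yu and Low [13] study unbiased unstratified estimators in linear space. Liu et al. [14] give nonasymptotic expansions for stratum-normalized estimators. Their remainder contains a term that is small only when the rarest stratum is likely to be sampled.

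**Post-stratification and importance sampling.** Fuller [8] and Doss et al. [6] construct unbiased estimators that allow empty strata. Inverse-probability weighting is unbiased at every budget, but its weights do not sum to one. When $q=w$, conditioning the sample mean on the set of observed strata gives an unbiased convex combination, as in Pathak [17]. Midzuno [15] removes ratio bias by changing the sampling design.

When no stratum is sampled twice, dropping is self-normalized importance sampling [1]. Skare et al. [19] adjust its weights to lower the order of the bias. Deligiannidis et al. [5] remove the bias by coupling, at the cost of a random sample size and signed weights. Post-stratification has also recently been combined with importance sampling [21].

**Scaling and selection.** The inequalities that define $m^*$ are the classical conditions for selecting a point of a random set with a prescribed law [3, 20]. Weights with prescribed marginals are a matrix scaling [18]. Azrieli and Rehbeck [2] obtain existence and uniqueness in this form for Luce choice models.

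Theorem 5.1 specializes these known ideas, and we include its short proof. We know of no earlier variance bound for exactly calibrated weights. The threshold $2m^*$, and the control of the normalizing sum that establishes it, are the main new contributions.

## 3 Preliminaries

### 3.1 Shapley-like Values

Let $v$ be a utility function on the subsets of $[n]$, with $n\ge2$. Let $\Delta_{i,k}$ be the average of $v(S\cup\{i\})-v(S)$ over coalitions $S\not\ni i$ of size $k-1$. For a positive probability vector $p$, the Shapley-like value is $\phi_i=\sum_kp_k\Delta_{i,k}$. The Shapley value has $p_k=1/n$.

Following [11, 16], add a dummy player $0$. Let $\phi^*_{i,k}$ be the mean of $v(S\setminus\{0\})$ over the $k$-subsets $S$ of $\{0,\dots,n\}$ that contain $i$. Coalitions containing both $i$ and $0$ cancel, so
$$\phi^*_{i,k}-\phi^*_{0,k}=\tfrac{n+1-k}{n}\Delta_{i,k}.$$
Consequently,
$$\phi_i=c\,(\phi_i^*-\phi_0^*),\qquad \phi_i^*=\sum_kw_k\phi^*_{i,k},\qquad w_k=\frac{np_k}{c\,(n+1-k)},\tag{1}$$
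where $c$ makes $w$ sum to one.

### 3.2 The Sampling Model

Draw a size from a positive law $Q$, and then a uniform coalition of that size. The successive coalitions containing a fixed player are independent, and their sizes have law $q_k\propto kQ_k$. GELS and ASSS-A use $Q_k\propto p_k/(k(n+1-k))$, which gives $q=w$.

We therefore study independent pairs $(K_t,Y_t)$, $1\le t\le m$, with $K_t\sim q$. Given $K_t=k$, the observation $Y_t$ has mean $\mu_k$ and variance $\sigma_k^2<\infty$. The target is $\mu=\sum_kw_k\mu_k$, which is $\phi_i^*$ in the application. For player $0$, games that depend only on size realize every function $Y=y(K)$.

Let $N_k$ and $\bar Y_k$ be the count and sample mean in stratum $k$. Write
$$A=\{k:N_k>0\},\qquad I_k=\mathbf 1\{k\in A\},\qquad \pi_k=\mathrm E I_k=1-(1-q_k)^m .$$
For a vector $x$, put $x(B)=\sum_{k\in B}x_k$. An estimator is **range-preserving** if it always lies between $\min_tY_t$ and $\max_tY_t$. It may be nonlinear or randomized.

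## 4 Dropping with the Target Weights

For positive weights $\theta$, dropping the empty strata gives
$$\hat\mu_\theta=\sum_{k\in A}g_k\bar Y_k,\qquad g_k=\frac{\theta_kI_k}{\theta(A)} .\tag{2}$$
This estimator is unbiased for all stratum distributions exactly when $\mathrm Eg_k=w_k$ for every $k$. In that case we call $\theta$ **calibrated**.

ASSS-A takes $\theta=q=w$. We follow its description in [16, Section 5.2], where each player renormalizes over its own sampled strata. If each player uses $m$ samples, (1) gives
$$\mathrm E\hat\phi_i=\sum_kp_k\,\frac{\mathrm Eg_k}{w_k}\,\Delta_{i,k}.\tag{3}$$

**Proposition 4.1.** *Let $\theta=q=w$ and $m\ge2$. If $w_j<w_k$, then $\mathrm Eg_j/w_j<\mathrm Eg_k/w_k$. Hence ASSS-A is unbiased for all games if and only if $w$ is uniform, that is, $p_k\propto n+1-k$.*

The exception is the Beta$(2,1)$-Shapley value. For all other positive $p$, the proposition contradicts [16, Theorem 5.3]. The ordering is the same for every $m\ge2$, so averaging over a random sample count does not cancel the bias.

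**Proposition 4.2.** *For the Shapley value of an additive game, ASSS-A satisfies $\mathrm E\hat\phi_i=\beta\phi_i$. If $n\to\infty$ and $m/(n\ln n)\to x\in(0,\infty)$, then*
$$\beta\to\int_0^1(1-e^{-x/y})\,dy .$$

The limit is about $0.28$ at $x=0.1$ and $0.85$ at $x=1$.

**Limitations.** No choice of $\theta$ makes (2) uniformly as good as the sample mean. Suppose all strata have the same mean and the same variance $\sigma^2>0$. Then Cauchy–Schwarz gives
$$\mathrm{Var}(\hat\mu_\theta)=\sigma^2\,\mathrm E\sum_{k\in A}g_k^2/N_k\ \ge\ \sigma^2/m .$$
Equality requires $g_k=N_k/m$, which is impossible for $m\ge3$. The achievable goal is to bound this loss while removing the variance between strata.

## 5 Dropping with Calibrated Weights

### 5.1 The Budget for Unbiasedness

Define
$$m^*=\max_{\varnothing\ne B\subsetneq[n]}\frac{\ln w(B)}{\ln q(B)} .$$

**Theorem 5.1.** *Let $m\ge2$.*

1. *If $m<m^*$, no range-preserving estimator is unbiased for all stratum distributions.*
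2. *Calibrated weights exist if and only if $m>m^*$. They are unique up to a common factor.*
3. *Sort the strata by increasing $w_k/q_k$. The maximum defining $m^*$ is attained at a prefix. Moreover $m^*\ge1$, with equality exactly when $q=w$.*

Thus ASSS-A can be repaired at every budget without changing its sampling law. The theorem also covers samples drawn from another law, such as the uniform sizes of static stratification.

**Corollary 5.2.** *For the Shapley value with uniform $Q$, we have $m^*=(1+o(1))\,n/(2\ln n)$.*

**Algorithm 1: Calibrated dropping.**

> **Input:** $v$, $p$, $Q$, and an integer $m>m^*$.
> 1. Compute the calibrated weights $\theta$ from $(w,q,m)$.
> 2. Sample and evaluate coalitions until every player in $\{0,\dots,n\}$ has appeared $m$ times.
> 3. For each player $i$, apply (2) to the first $m$ coalitions containing $i$. Call the result $\hat\phi_i^*$.
> 4. Return $\hat\phi_i=c(\hat\phi_i^*-\hat\phi_0^*)$.

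Each player's $m$ coalitions follow the model of Section 3.2, so every $\hat\phi_i$ is unbiased. Let $\alpha$ be the probability that a coalition contains a given player. Chernoff's inequality and a union bound show that Step 2 takes $O((m+\log n)/\alpha)$ evaluations in expectation. In Corollary 5.2 we have $\alpha=1/2$. So $O(n/\log n)$ evaluations suffice for unbiasedness, under the same law that needs $\Omega(n^2\log n)$ for coverage.

Step 1 uses no utility evaluations. The update $\theta_k\leftarrow\theta_kw_k/\mathrm Eg_k$ is iterative proportional fitting, and it converges up to scale [4]. Each expectation is a one-dimensional integral. With $z_j=e^{-t\theta_j}$,
$$\mathrm Eg_k=\theta_k\int_0^\infty m!\,[x^m]\;z_k(e^{q_kx}-1)\prod_{j\ne k}\bigl(1+z_j(e^{q_jx}-1)\bigr)\,dt ,$$
where $[x^m]$ extracts a coefficient. Our theorems concern the exact weights. We do not bound the number of iterations.

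### 5.2 Theoretical Analysis

Put $f_k=\mu_k-\mu$ and $h_k=\mathrm E[1/N_k;\,N_k>0]$. We use two benchmarks:
$$V_{\rm un}=\sum_k\frac{w_k^2(\sigma_k^2+f_k^2)}{mq_k},\qquad V_{\rm st}=\sum_kw_k^2\left(\frac{h_k}{\pi_k^2}\,\sigma_k^2+\frac{1-\pi_k}{\pi_k}\,f_k^2\right).$$

The first is the variance of unstratified importance sampling centered at the true mean. For $q=w$, it is the variance of the sample mean used by GELS.

The second reflects stratification. Its coefficient of $f_k^2$ is at most $w_k^2/(e^{mq_k}-1)$, so the between-strata contribution of each stratum decays exponentially in that stratum's expected count. Its coefficient of $\sigma_k^2$ is at most twice the corresponding coefficient in $V_{\rm un}$, by (6) below.

#### 5.2.1 The Budget for Bounded Variance

**Theorem 5.3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For all $n$, $w$, $q$ and all stratum distributions, if $m\ge(2+\varepsilon)m^*+1$, then the calibrated estimator satisfies*
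$$\mathrm{Var}(\hat\mu_\theta)\le C_\varepsilon V_{\rm un}.$$

**Theorem 5.4.** *For every integer $b\ge1$ there is a two-stratum instance with $m^*=b$ and $V_{\rm un}>0$ on which every range-preserving unbiased estimator with $m\le2m^*+1$ samples has variance at least $(m/8)V_{\rm un}$.*

The factor $2$ is therefore exact. The proof of Theorem 5.3 also shows where it comes from. Scale $\theta$ so that $\mathrm E\,\theta(A)=1$. We show that calibration forces $\Pr(\theta(A)\le x)=O(x^a)$ for every exponent $a<m/m^*$. The variance involves $\theta(A)^{-2}$, so it requires $a>2$.

#### 5.2.2 The Gain from Stratification

**Theorem 5.5.** *There are absolute constants $s_0,C,c_0>0$ such that, whenever $s=m/m^*\ge s_0$, the calibrated estimator satisfies*
$$\mathrm{Var}(\hat\mu_\theta)\le(1+Cs^{-1/3})\,V_{\rm st}+Ce^{-c_0s^{1/3}}\,V_{\rm un}.$$

For the sampling law of ASSS-A, $s=m$. The error terms then depend only on the number of samples, even when almost every stratum is empty.

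#### 5.2.3 Comparison with All Unbiased Estimators

The next bound is of the Godambe–Joshi type [9]. It does not require range preservation.

**Theorem 5.6.** *Suppose $Y\mid K=k$ is $N(\mu_k,\sigma_k^2)$ with fixed $\sigma_k>0$. Average over independent means $\mu_k\sim N(0,\nu^2)$, where $\nu>0$. Every estimator that is unbiased for all $(\mu_1,\dots,\mu_n)$ has average variance at least*
$$V_{\min}=\sum_kw_k^2\left(\frac{\sigma_k^2}{mq_k}+\frac{1-\pi_k}{\pi_k}\,\nu^2\right).$$
*The average of $V_{\rm st}$ is at most $2V_{\min}$.*

## 6 Summary and Guidelines

This study is theoretical and reports no experiments. Its results suggest two practices.

**When the sampling law is free.** The choice $q=w$ minimizes $m^*$. The calibrated weights depend only on $p$, $n$ and $m$, so they can be computed once and reused across games.

**When samples are reused for another value.** Compute $m^*$ by sorting. A budget just above $m^*$ gives unbiasedness but may give a large variance. A budget safely above $2m^*$ gives the guarantee of Theorem 5.3.

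As in [16], the variance bounds concern $\hat\phi_i^*$. They transfer to the final values through $\mathrm{Var}(\hat\phi_i)\le2c^2(\mathrm{Var}\,\hat\phi_i^*+\mathrm{Var}\,\hat\phi_0^*)$. This ignores cancellation between the two terms, and we do not claim that it is tight.

## 7 Conclusions

Empty strata can be dropped without bias once the weights are calibrated. Calibration becomes possible above $m^*$ samples. A uniform variance guarantee becomes possible at twice that budget, and larger budgets bring the gain from stratification. The best constant $C_\varepsilon$ and a sharp variance bound for the difference $\hat\phi_i^*-\hat\phi_0^*$ remain open.

## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. 2017. Importance sampling: Intrinsic dimension and computational cost. *Statist. Sci.* 32.

[2] Y. Azrieli and J. Rehbeck. 2022. Marginal stochastic choice. Preprint.

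[3] K. C. Border. 1991. Implementation of reduced form auctions: A geometric approach. *Econometrica* 59.

[4] I. Csiszár. 1975. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.

[5] G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang. 2024. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. Preprint.

[6] D. C. Doss, H. O. Hartley, and G. R. Somayajulu. 1979. An exact small sample theory for post-stratification. *J. Statist. Plann. Inference* 3.

[7] D. Dubhashi and D. Ranjan. 1998. Balls and bins: A study in negative dependence. *Random Structures Algorithms* 13.

[8] W. A. Fuller. 1966. Estimation employing post strata. *J. Amer. Statist. Assoc.* 61.

[9] V. P. Godambe and V. M. Joshi. 1965. Admissibility and Bayes estimation in sampling finite populations, I. *Ann. Math. Statist.* 36.

[10] P. Kolpaczki, V. Bengs, M. Muschalik, and E. Hüllermeier. 2024. Approximating the Shapley value without marginal contributions. *AAAI*.

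[11] W. Li and Y. Yu. 2024. Faster approximation of probabilistic and distributional values via least squares. *ICLR*.

[12] W. Li and Y. Yu. 2024. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. arXiv:2410.23808.

[13] W. Li, Y. Yu, and B. K. H. Low. 2026. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438.

[14] Z. Liu, K. Lee, Y. Zhang, and W. Tang. 2026. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827.

[15] H. Midzuno. 1952. On the sampling system with probability proportionate to sum of sizes. *Ann. Inst. Statist. Math.* 3.

[16] J. Pang, J. Zhang, J. Song, J. Liu, and K. Ren. 2026. ASSS: Adaptive stratified sampling for Shapley-like values. *Proc. ACM Manag. Data* 4, 3, Article 139.

[17] P. K. Pathak. 1962. On sampling with unequal probabilities. *Sankhyā A* 24.

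[18] R. Sinkhorn. 1967. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly* 74.

[19] Ø. Skare, E. Bølviken, and L. Holden. 2003. Improved sampling-importance resampling and reduced bias importance sampling. *Scand. J. Statist.* 30.

[20] V. Strassen. 1965. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

[21] Y. Yao and S. Tikhonov. 2026. Post-stratified importance sampling. arXiv:2611.05238.

## A Standard Inequalities

The indicators $I_k$ are negatively associated [7]. In particular, their pairwise covariances are nonpositive. For $a_k\ge0$ and real $t$,
$$\mathrm E\,e^{t\sum_ka_kI_k}\le\prod_k\mathrm E\,e^{ta_kI_k}.\tag{4}$$

The Efron–Stein inequality states that $\mathrm{Var}\,Z\le\sum_t\mathrm E(Z-Z_t)^2$, where $Z$ is a function of independent samples and $Z_t$ is any function of all samples except the $t$-th. Deleting a sample changes $A$ only when that sample is alone in its stratum. Thus, for real $a_k$,
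$$\mathrm{Var}\sum_ka_kI_k\le\sum_ka_k^2\,mq_k(1-q_k)^{m-1}.\tag{5}$$

For $N\sim\mathrm{Bin}(m,x)$ with $x>0$ and $\pi=\Pr(N>0)$,
$$\mathrm E[1/N;N>0]\le\frac{2\pi^2}{mx},\qquad mx(1-x)^{m-1}\le\frac{\pi^2}{mx}.\tag{6}$$
For the first bound, use $1/N\le2/(N+1)$ and
$$\mathrm E\left[\tfrac1{N+1};N>0\right]=\frac{\Pr(\mathrm{Bin}(m+1,x)\ge2)}{(m+1)x}.$$
The numerator is at most $\pi^2$, because each of two successive waits for a success must last at most $m$ trials. The second bound is the AM–GM inequality applied to $\pi/x=\sum_{j<m}(1-x)^j$.

## B Bias and Calibration

**Proof of Proposition 4.1.** We have $\mathrm Eg_k/w_k=\mathrm E[I_k/w(A)]$. Condition on the positions of the $\ell$ samples that fall in $\{j,k\}$, and on the strata of all other samples. Let $z$ be the total weight of those other occupied strata.

The conditional mean of $(I_k-I_j)/w(A)$ is zero when $\ell=0$. Otherwise it equals
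$$(w_j+w_k)^{-\ell}\left(\frac{w_k^\ell}{w_k+z}-\frac{w_j^\ell}{w_j+z}\right)\ge0 .$$
It is positive when $\ell=m$, which has positive probability. This proves the strict inequality.

Games that depend only on size realize every vector $(\Delta_{i,k})_k$. By (3), unbiasedness for all games is therefore equivalent to $\mathrm Eg=w$. This fails for nonuniform $w$, and holds for uniform $w$ by symmetry. ∎

**Proof of Proposition 4.2.** Here $\Delta_{i,k}=\phi_i$ and $w_k=1/((n+1-k)H_n)$, where $H_n$ is the harmonic number. Equation (3) gives $\beta=\mathrm E[\,|A|/(n\,w(A))\,]$. By bounded convergence, $\mathrm E|A|/n$ tends to the stated integral.

Since $w_k(1-\pi_k)\le w_ke^{-mw_k}\le1/m$, we have
$$1-\mathrm E\,w(A)\le n/m\to0,\qquad \mathrm{Var}\,w(A)\le1/m .$$
Hence $\Pr(w(A)<1-\delta)=O(1/m)$ for each fixed $\delta>0$. We always have $|A|/(n\,w(A))\le H_n=o(m)$, so this event contributes $o(1)$. Outside it, $1-\delta\le w(A)\le1$. Let $\delta\to0$. ∎

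**Proof of Theorem 5.1.**

(1) Take $Y=\mathbf 1\{K\in B\}$. A range-preserving estimator is nonnegative, and equals $1$ when $A\subseteq B$. Unbiasedness therefore requires $w(B)\ge q(B)^m$ for every $B$. This means $m\ge m^*$.

(2) Suppose $\theta$ is calibrated and $\varnothing\ne B\subsetneq[n]$. With positive probability, $A$ meets both $B$ and its complement. Hence $w(B)=\mathrm E\,g(B)>q(B)^m$, and so $m>m^*$.

Conversely, let $m>m^*$. Then $\delta=\min_{\varnothing\ne B\subsetneq[n]}(w(B)-q(B)^m)$ is positive. Define
$$\Phi(x)=\mathrm E\ln\sum_{k\in A}e^{x_k}-\sum_kw_kx_k .$$
This function is unchanged by adding a constant to $x$. With $B_t=\{k:x_k\le t\}$,
$$\Phi(x)\ge\mathrm E\max_{k\in A}x_k-\sum_kw_kx_k=\int\bigl(w(B_t)-q(B_t)^m\bigr)\,dt\ge\delta\,(\max x-\min x).$$
Thus $\Phi$ attains its minimum. Its gradient is $\mathrm Eg-w$ at $\theta=e^x$, so the minimizer is calibrated.

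The Hessian form in direction $y$ is the expected variance of $y$ under the probability vector $g$. Every pair of strata lies in $A$ with positive probability, so this form vanishes only for constant $y$. Uniqueness follows.

(3) Let $a$ be the largest ratio $\ln w(B)/\ln q(B)$ among nonempty proper prefixes. Every prefix has $w(B)\le q(B)$, so $a\ge1$. Let $\Lambda$ interpolate linearly between the points $(q(B),w(B))$ of successive prefixes, from $(0,0)$ to $(1,1)$.

By the sorting, every set satisfies $w(B)\ge\Lambda(q(B))$. By convexity of $x^a$, we have $\Lambda(x)\ge x^a$. Thus $m^*=a$. Finally, $m^*=1$ means $w(B)\ge q(B)$ for all $B$, which is equivalent to $w=q$. ∎

**Proof of Corollary 5.2.** Here $q_k=2k/(n(n+1))$. The ratio $w_k/q_k$ is proportional to $1/(k(n+1-k))$, and its maximum is $(n+1)/(2H_n)$. Taking $B=[n-1]$ gives the lower bound.

For the upper bound, let $R$ be the complement of a sorted prefix. Its ratio is at most $-\ln(1-w(R))/q(R)$. Fix $\delta\in(0,1)$. If $w(R)\le\delta$, the ratio is at most $(n+1)/(2H_n(1-\delta))$.

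Otherwise $H_{|R|}/H_n\ge w(R)>\delta$, so $|R|\ge n^{\delta/2}$ for large $n$. At least $(|R|-1)/2$ sizes in $R$ are at least $(n+1)/2$, and each of them has $q_k\ge1/n$. Also $1-w(R)\ge1/(nH_n)$. The ratio is therefore $O(n^{1-\delta/2}\ln n)=o(n/\ln n)$. Let $\delta\to0$. ∎

## C Variance

Throughout, $s=m/m^*>1$, and $\theta$ is calibrated and scaled so that $\Theta=\theta(A)$ has mean $1$. Put
$$u_k=\frac{\theta_k\pi_k}{w_k},\qquad \bar u=\frac s{s-1},\qquad L(t)=\mathrm Ee^{-t\Theta},$$
$$X=\sum_{k\in A}\theta_k(\bar Y_k-\mu),\qquad \tilde X=X-\mathrm EX .$$
Then $\sum_kw_ku_k=1$ and $\hat\mu_\theta-\mu=X/\Theta$. The definition of $m^*$ gives
$$q(B)^m\le w(B)^s\quad\text{for every }B\subseteq[n].\tag{7}$$

**Lemma C.1.** *We have $u_k\le\bar u$ and $\mathrm{Var}\,\Theta\le1/(s-1)$. For $t\ge0$,*
$$L(t)\le\exp\left(-t+\frac{t^2}{2(s-1)}\right).$$

*Proof.* Let $\lambda_k=-\ln(1-\pi_k)$. Applying (7) to $[n]\setminus\{k\}$ gives $\lambda_k\ge sw_k$. Hence
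$$\theta_k(1-\pi_k)=\frac{u_kw_k}{e^{\lambda_k}-1}\le\frac{u_k}s .$$
Calibration says that $1/u_k=\mathrm E[1/\Theta\mid k\in A]$. Jensen's inequality and negative correlation give
$$u_k\le\mathrm E[\Theta\mid k\in A]\le1+\theta_k(1-\pi_k)\le1+u_k/s .$$
So $u_k\le\bar u$. It follows that
$$\mathrm{Var}\,\Theta\le\sum_k\theta_k^2\pi_k(1-\pi_k)\le\sum_kw_ku_k\cdot\frac{\bar u}s=\frac1{s-1}.$$

Let $P_k$ be Poisson with mean $\lambda_k$, and let $a_k=u_kw_k/\lambda_k\le1/(s-1)$. The variable $\theta_kI_k$ has the same law as $\mathrm E[a_kP_k\mid\mathbf 1\{P_k>0\}]$. By Jensen's inequality,
$$\mathrm Ee^{-t\theta_kI_k}\le\exp\bigl(\lambda_k(e^{-ta_k}-1)\bigr)\le\exp\bigl(-t\lambda_ka_k+t^2\lambda_ka_k^2/2\bigr).$$
Multiply these bounds using (4), and note that $\sum_k\lambda_ka_k=1$. ∎

The next lemma is the central step.

**Lemma C.2.** *Let $1<a<b\le s$. There is a constant $C$, depending only on $a$ and $b$, such that $\Pr(\Theta\le x)\le Cx^a$ for $x>0$ and $L(t)\le C(1+t)^{-a}$ for $t\ge0$.*

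*Proof.* Write $F(x)=\Pr(\Theta\le x)$ and $G(x)=\mathrm E[1/\Theta;\,\Theta>x]$. Lemma C.1 with $t=(s-1)/2$ gives
$$F(1/2)\le F_0:=e^{-(b-1)/8}<1 .$$

*Step 1: an inequality at each scale.* Fix $x\le1/2$ with $F=F(x)>0$. Let $B=\{k:\theta_k\le x\}$ and $Z=\theta(A\cap B)$. If $\Theta\le x$, then $A\subseteq B$. So (7) gives $F\le w(B)^b$.

Calibration gives $w(B)=\mathrm E[Z/\Theta]$. Since $Z\le\Theta$, for every $M>0$,
$$F^{1/b}\le\mathrm E[Z/\Theta]\le F+\Pr(Z>Mx)+MxG(x).\tag{8}$$

Put $z=\mathrm EZ/x$. Each summand of $Z/x$ lies in $[0,1]$, so (4) yields
$$F/e\le\mathrm Ee^{-Z/x}\le e^{-(1-1/e)z},\qquad \mathrm Ee^{Z/x}\le e^{(e-1)z}.$$
Raising the first bound to the power $e$ shows that $e^{(e-1)z}\le(e/F)^e\le(e/F)^3$. Therefore
$$\Pr(Z>Mx)\le e^{-M}(e/F)^3 .$$

Let $\delta=(1-F_0^{1-1/b})/2$, so that $F^{1/b}-F\ge2\delta F^{1/b}$. Choose $M$ by $e^{-M}(e/F)^3=\delta F^{1/b}$. Then $M\le C\ln(e/F)\le C'F^{1/b-1/a}$, and (8) becomes $\delta F^{1/b}\le MxG(x)$. Thus
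$$F(x)^{1/a}\le C_1\,x\,G(x)\qquad(0<x\le1/2),\tag{9}$$
where $C_1$ depends only on $a$ and $b$.

*Step 2: summing over scales.* Let $x_1>\dots>x_J$ be the values of $\Theta$ in $(0,1/2]$. Put $F_j=F(x_j)$ and $G_j=G(x_j)$, with $F_{J+1}=0$ and $G_{J+1}=\mathrm E[1/\Theta]$. Then $G_1\le2$, and (9) gives
$$G_{j+1}=G_j+\frac{F_j-F_{j+1}}{x_j}\le G_j\Bigl(1+C_1(F_j-F_{j+1})F_j^{-1/a}\Bigr)\le G_j\exp\left(C_1\int_{F_{j+1}}^{F_j}y^{-1/a}\,dy\right).$$
Multiplying these inequalities gives $\mathrm E[1/\Theta]\le2\exp(C_1a/(a-1))$.

Insert $G(x)\le\mathrm E[1/\Theta]$ into (9) to obtain $F(x)\le Cx^a$ for $x\le1/2$. For $x>1/2$, enlarge $C$. The bound on $L$ follows from $L\le1$ and $L(t)=\int_0^\infty te^{-tx}F(x)\,dx$. ∎

**Lemma C.3.** *For $t\ge0$ and $0<\gamma<1$,*
$$\mathrm E[\tilde X^2e^{-t\Theta}]\le\frac{4\bar u^2}{\gamma}\,V_{\rm un}\,L(t)^{(1-\gamma)(m-1)/m}.$$

*Proof.* Independently of the samples, form a set $U$ by including each $k$ independently with probability $e^{-t\theta_k}$. Then $e^{-t\Theta}=\Pr(A\subseteq U\mid\text{samples})$. Writing $\rho=q(U)$, we have $L(t)=\mathrm E\rho^m$.

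Fix a nonempty $U$, and use primes for the law conditioned on $A\subseteq U$. The samples remain independent, with $q'_k=q_k/\rho$ on $U$. Outside $U$ we have $\pi'_k=0$. On $U$, monotonicity and concavity of $1-(1-x)^m$ give $\pi_k\le\pi_k'\le\pi_k/\rho$.

Condition further on the stratum labels, and apply (5) and (6). This gives
$$\mathrm{Var}'X\le2\sum_{k\in U}\theta_k^2(\sigma_k^2+f_k^2)\frac{(\pi_k')^2}{mq_k'}\le\frac{2\bar u^2V_{\rm un}}\rho .$$

The shift of the mean is $\mathrm E'X-\mathrm EX=\sum_ku_kw_kf_k(\pi_k'/\pi_k-1)$. By Cauchy–Schwarz, its square is at most
$$\bar u^2V_{\rm un}\,m\bigl[(1-\rho)+\rho(1/\rho-1)^2\bigr]=\bar u^2V_{\rm un}\,\frac{m(1-\rho)}\rho .$$

Combining the two bounds, for this fixed $U$,
$$\mathrm E[\tilde X^2;A\subseteq U]\le\bar u^2V_{\rm un}\,\rho^{m-1}\bigl(2+m(1-\rho)\bigr)\le\frac{4\bar u^2}\gamma V_{\rm un}\,\rho^{(1-\gamma)(m-1)} .$$
The last step uses $m(1-\rho)\le2(m-1)\ln(1/\rho)\le(2/\gamma)\rho^{-\gamma(m-1)}$. An empty $U$ contributes zero. Average over $U$ and apply Jensen's inequality. ∎

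**Proof of Theorem 5.3.** The hypothesis gives $s\ge(2+\varepsilon)m/(m-1)$, and so $\bar u\le2$. Fix $\gamma\in(0,1)$ with $(1-\gamma)^3(2+\varepsilon)>2$.

Take $b=2+\varepsilon$ if $m\ge1/\gamma$, and $b=(2+\varepsilon)m/(m-1)$ otherwise. Put $a=(1-\gamma)b$. Only finitely many pairs $(a,b)$ arise, so the constant of Lemma C.2 depends only on $\varepsilon$. In both cases,
$$a(1-\gamma)\frac{m-1}m\ge(1-\gamma)^3(2+\varepsilon)>2 .$$

Use $\Theta^{-2}=\int_0^\infty te^{-t\Theta}\,dt$. Lemmas C.2 and C.3 give
$$\mathrm E\Theta^{-2}\le C_\varepsilon',\qquad \mathrm E[\tilde X^2\Theta^{-2}]\le C'_\varepsilon V_{\rm un}.$$

Unbiasedness gives $0=\mathrm E[X/\Theta]=\mathrm EX\cdot\mathrm E[1/\Theta]+\mathrm E[\tilde X/\Theta]$. Since $\mathrm E[1/\Theta]\ge1$,
$$(\mathrm EX)^2\le\mathrm E[\tilde X^2\Theta^{-2}]\le C'_\varepsilon V_{\rm un}.\tag{10}$$
Finally,
$$\mathrm{Var}(\hat\mu_\theta)=\mathrm E[X^2\Theta^{-2}]\le2\,\mathrm E[\tilde X^2\Theta^{-2}]+2(\mathrm EX)^2\,\mathrm E\Theta^{-2}\le C_\varepsilon V_{\rm un}.\qquad∎$$

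**Proof of Theorem 5.4.** Take $q=(1/2,1/2)$ and $w=(y,1-y)$ with $y=2^{-b}$. Let $Y=\mathbf 1\{K=1\}$. Then $m^*=b$, $\mu=y$, and $V_{\rm un}=4y^2(1-y)^2/m$.

With probability $2^{-m}$ all observations equal $1$, and so does any range-preserving estimator. If it is unbiased, its variance is at least
$$2^{-m}(1-y)^2=m\,2^{2b-m-2}\,V_{\rm un}\ge(m/8)V_{\rm un}.\qquad∎$$

**Proof of Theorem 5.5.** Let $s$ be large and put $\eta=s^{-1/3}$. Recall that $m\ge s$. Below, $C$ and $c_0$ denote absolute positive constants that may change from line to line. By (10) with $\varepsilon=1$, we have $(\mathrm EX)^2\le CV_{\rm un}$.

*Step 1: small denominators.* Apply Lemma C.2 with $(a,b)=(10,11)$ and Lemma C.3 with $\gamma=1/4$. Since $\Theta^{-4}=\frac16\int_0^\infty t^3e^{-t\Theta}\,dt$, they give
$$\mathrm E[X^2\Theta^{-4}]\le CV_{\rm un}.$$

Now let $\tau=\eta(s-1)$, so that $L(\tau)\le e^{-\tau(1-\eta/2)}$ by Lemma C.1. Apply Lemma C.3 with $\gamma=\eta/8$. Since $1/m\le\eta/8$,
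$$\mathrm E[X^2;\Theta<1-\eta]\le e^{\tau(1-\eta)}\,\mathrm E[X^2e^{-\tau\Theta}]\le\frac C\eta V_{\rm un}\,e^{\tau(1-\eta)}L(\tau)^{1-\eta/4}\le\frac C\eta V_{\rm un}\,e^{-\tau\eta/4}.$$
Cauchy–Schwarz combines these two bounds into
$$\mathrm E[X^2\Theta^{-2};\Theta<1-\eta]\le Ce^{-c_0s^{1/3}}V_{\rm un}.$$

*Step 2: removing the denominator.* By unbiasedness, $\mathrm EX=\mathrm{Cov}(\hat\mu_\theta,\Theta)$. Lemma C.1 then gives $(\mathrm EX)^2\le\mathrm{Var}(\hat\mu_\theta)/(s-1)$. Therefore
$$\mathrm{Var}(\hat\mu_\theta)\le(1-\eta)^{-2}\left(\mathrm{Var}X+\frac{\mathrm{Var}(\hat\mu_\theta)}{s-1}\right)+Ce^{-c_0s^{1/3}}V_{\rm un}.$$
Rearranging gives
$$\mathrm{Var}(\hat\mu_\theta)\le(1+C\eta)\mathrm{Var}X+Ce^{-c_0s^{1/3}}V_{\rm un}.\tag{11}$$

*Step 3: the numerator.* With $a_k=\theta_kf_k$,
$$\mathrm{Var}X=\sum_k\theta_k^2h_k\sigma_k^2+\mathrm{Var}\sum_ka_kI_k .$$
Call stratum $k$ *rare* if $q_k\le m^{-2/3}$. By (5) and $\theta_k\le\bar uw_k/\pi_k$, the sum of $a_kI_k$ over the other strata has variance at most $Ce^{-c_0m^{1/3}}V_{\rm un}$.

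For rare strata, put $o_k=q_k/(1-q_k)$ and $\xi_k(K)=\mathbf 1\{K\ne k\}/(1-q_k)$. These variables have mean $1$ and covariance matrix
$$\Gamma=\mathrm{diag}(o_k+o_k^2)-oo^{\top}.$$
The products $\prod_t\xi_k(K_t)=(1-I_k)/(1-\pi_k)$ have covariance matrix $\sum_{j\ge1}\binom mj\Gamma^{\circ j}$, where $\circ$ denotes entrywise powers.

Since $0\preceq\Gamma\preceq\mathrm{diag}(o_k+o_k^2)$, the Schur product theorem bounds this covariance matrix by $\mathrm{diag}((1+o_k+o_k^2)^m-1)$. Its actual diagonal entries are $(1+o_k)^m-1$. Expanding both expressions as geometric sums shows that their ratio is at most $(1+o_k)e^{mo_k^2}\le1+Cm^{-1/3}$. Hence
$$\mathrm{Var}\sum_{k\text{ rare}}a_kI_k\le(1+C\eta)\sum_ka_k^2\pi_k(1-\pi_k).$$

Combine the two groups using $\mathrm{Var}(Z_1+Z_2)\le(1+\eta)\mathrm{Var}Z_1+(1+1/\eta)\mathrm{Var}Z_2$. With $\theta_k\le\bar uw_k/\pi_k$, this yields
$$\mathrm{Var}X\le(1+C\eta)V_{\rm st}+Ce^{-c_0s^{1/3}}V_{\rm un}.$$
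Substitute into (11). ∎

**Proof of Theorem 5.6.** Let $D$ be the error of an unbiased estimator. Expectations now include the random means, and we may assume $\mathrm ED^2<\infty$. Unbiasedness gives $\mathrm E[D\mu_k]=0$.

Put $S_k=\sum_{t:K_t=k}(Y_t-\mu_k)$. Given the data, the means are Gaussian. The derivative of their log density in $\mu_k$ is $S_k/\sigma_k^2-\mu_k/\nu^2$, and $\partial D/\partial\mu_k=-w_k$. Gaussian integration by parts therefore gives
$$\mathrm E[DS_k]=w_k\sigma_k^2 .$$

On the event $k\notin A$, the mean $\mu_k$ is independent of the data and of the other means. Thus $\mathrm E[D\mu_k(1-I_k)]=-w_k\nu^2(1-\pi_k)$. Together with $\mathrm E[D\mu_k]=0$, this gives
$$\mathrm E[D\mu_k(I_k/\pi_k-1)]=w_k\nu^2(1-\pi_k)/\pi_k .$$

Define
$$H=\sum_kw_k\left(\frac{S_k}{mq_k}+\mu_k\Bigl(\frac{I_k}{\pi_k}-1\Bigr)\right).$$
Its $2n$ terms are orthogonal, so $\mathrm EH^2=V_{\min}$. The two identities above give $\mathrm E[DH]=V_{\min}$. Cauchy–Schwarz now yields $\mathrm ED^2\ge V_{\min}$.

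For the last claim, (6) gives $h_k/\pi_k^2\le2/(mq_k)$, and $\mathrm Ef_k^2=\nu^2(1-2w_k+\sum_jw_j^2)\le2\nu^2$. ∎
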